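# Quantization of the Physics-Informed Loss for Log Heat Kernels on Closed Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

A Riemannian diffusion model can be trained with a heat kernel learned by a physics-informed neural network (PINN). The existing guarantee for this method needs a uniformly small residual in the log heat equation, whereas training controls only an integral of the residual. We determine how far the guarantee extends on a closed $d$-dimensional manifold, for the $L^q$ loss with $1\le q<1+d/2$. This includes the squared loss when $d\ge3$. Consider smooth surrogates with exact initial data and residual bounded by $\Lambda$. As $\Lambda\to\infty$, the loss is quantized in vanishing units of $c_*\Lambda^{q-1-d/2}\log\Lambda$, where $c_*$ is a variational constant independent of the manifold. With a bounded number of units, every limit of the normalized surrogates is a heat flow into which finitely many point masses have been inserted. Every such flow occurs, and each point costs exactly one unit, whatever its mass. In particular, the limiting worst-case total variation error jumps from $0$ to $1$ at one unit. We also prove non-asymptotic upper and lower error bounds with the same exponential rate.

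## 1 Introduction

Score-based generative modeling on a manifold relies on the heat kernel, both to add noise to the data and to define the regression target (De Bortoli et al., 2022). Ko and Lee (2026) propose to learn this kernel. They fit a network $\psi$ to the log heat equation by minimizing the mean square of

$$
\mathcal R[\psi]=\partial_t\psi-\Delta\psi-|\nabla\psi|^2 .
$$

They then draw noise from the density proportional to $e^\psi$ and use $\nabla\psi$ as the conditional score.

Their Theorem C.3 controls the resulting error. On a closed manifold, with exact data at time $t_0$, it states that $|\mathcal R[\psi]|\le\Lambda$ implies $|\psi-\log p|\le\Lambda(t-t_0)$. This is informative only for small $\Lambda$, and a small training loss does not make $\Lambda$ small. We ask how large $\Lambda$ may be at a given loss, and what the surrogate can become beyond that point.

Our starting point is that *the residual acts on $e^\psi$ as a potential, and a narrow potential well can create mass cheaply*. We work on a closed manifold of dimension $d$, with exact initial data and the loss $L=\iint|\mathcal R[\psi]|^q$, where $1\le q<1+d/2$. We prove three results.

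1. **Worst-case error.** For $L\le1\le\Lambda$, the largest possible total variation error is
$$
\min\Big\{1,\ L^{1/q}+\Lambda^{-d/2}\big(\exp(\kappa\Lambda^{1+d/2-q}L)-1\big)\Big\},
$$
up to constant factors and an arbitrarily small change in the constant $\kappa=\kappa(d,q)$ (Theorem 4.1).
2. **Quantization.** When $\Lambda\to\infty$ and $L=O(\Lambda^{q-1-d/2}\log\Lambda)$, we classify all limits of the normalized kernels and find the exact cost of each. The rescaled loss counts spurious point sources (Theorem 4.2).
3. **An all-or-nothing threshold.** Below the cost of one source, the worst-case density and score errors vanish as $\Lambda\to\infty$. Above it, they tend to $1$ and $\infty$, although the loss still tends to zero (Corollary 4.3).

The second result is the main one. It allows residuals of either sign that move, oscillate, or involve many scales. At this level of loss, none of that freedom produces anything other than point sources, or produces them more cheaply.

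## 2 Related Work

**Stability of PINN losses.** The log heat equation is a viscous Hamilton–Jacobi equation. For a class of such equations on $\mathbb R^d$, Wang et al. (2022) prove stability of the $L^q$ loss when $q$ is at least of order $d$, and give an unstable instance for $q\le d/4$. This is the closest result we know in the PINN literature. It does not give the trade-off between the loss and the size of the residual, or classify the possible limits. Cipriani and Schmocker (2026) obtain $L^2$ stability under assumptions on the linearization of the Hamiltonian between the exact and approximate solutions. We assume no bounds on the individual derivatives of the surrogate.

**Equations with quadratic gradient terms.** The exponent $1+d/2$ is the classical critical exponent for parabolic potentials, and it also governs maximal regularity for quadratic Hamilton–Jacobi equations (Cirant and Goffi, 2021). We claim no novelty for it. Abdellaoui, Dall'Aglio and Peral (2008) show that unbounded weak solutions of such equations are not unique, and relate them to heat equations with singular measure sources. We determine which sources can be reached by smooth approximate solutions at the critical level of loss, and at what cost.

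**Weak-noise theory of the KPZ equation.** For $q=2$, the loss is the large-deviation action of the Kardar–Parisi–Zhang equation. Kolokolov and Korshunov (2008) use stationary wells as optimal fluctuations, and observe by scaling that these collapse to the cutoff scale when $d>2$. See also Meerson, Sasorov and Vilenkin (2018). In dimension one, Gaudreau Lamarre, Lin and Tsai (2023) prove sharp one-point tail asymptotics by bounding growth with the instantaneous ground-state energy. We borrow both the stationary well and this energy bound. These works concern a prescribed height at one point, whereas we treat the entire normalized density.

**Other ingredients.** The constant $\kappa$ comes from a height-constrained version of the eigenvalue problem of Keller (1961). Isolating finitely many atoms of an energy measure follows the pattern of bubbling arguments (Sacks and Uhlenbeck, 1981). Identity (9) below is a standard relative entropy computation. A related one is used for PINN losses by Albergo and Vanden-Eijnden (2024).

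## 3 Background

**Definitions and notations.** Let $M$ be a compact, connected, smooth Riemannian manifold without boundary, of dimension $d\ge1$. Fix $x_0\in M$ and $0<t_0<T$. Set $Q_b=[t_0,b]\times M$ and $Q=Q_T$. Integrals use Riemannian volume in space and Lebesgue measure in time. A subscript $t$ denotes a time slice. Throughout,

$$
\sigma=1+\frac d2,\qquad 1\le q<\sigma .
$$

Let $p(s,x,y)$ be the kernel of $P_s=e^{s\Delta}$, and write $p_t=p(t,\cdot,x_0)$ and $\phi(t,\cdot)=\log p_t$. The kernel is smooth, positive, symmetric and of unit mass. For $0<s\le T$ it satisfies the standard bounds (Li and Yau, 1986; Hsu, 2002)

$$
p(s,x,y)+\sqrt s\,|\nabla_yp(s,x,y)|\le Cs^{-d/2}e^{-\operatorname{dist}(x,y)^2/(Cs)} .\tag{1}
$$

**Surrogates.** A *surrogate* is a function $\psi\in C^\infty(Q)$ with $\psi(t_0,\cdot)=\phi(t_0,\cdot)$. With $V=\mathcal R[\psi]$ and $u=e^\psi$, we have

$$
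\partial_tu=\Delta u+Vu,\qquad u_{t_0}=p_{t_0}.\tag{2}
$$

Conversely, every smooth $V$ defines a surrogate through (2). The density used for forward noising is

$$
\pi^\psi_t=u_t/Z_t,\qquad Z_t=\int_Mu_t .
$$

Let $\mathcal A_\Lambda$ be the set of surrogates with $|\mathcal R[\psi]|\le\Lambda$ on $Q$.

**Loss and errors.** A continuous weight $w:Q\to(0,\infty)$ describes the collocation density and any time weighting. The loss is

$$
\mathcal L_w(\psi)=\int_Qw\,|\mathcal R[\psi]|^q ,
$$

and we write $\mathcal L$ when $w\equiv1$. The density and score errors are

$$
E_{\rm TV}(\psi)=\sup_{t\in[t_0,T]}\tfrac12\|\pi_t^\psi-p_t\|_1,\qquad
E_{\rm sc}(\psi)=\int_Q|\nabla\psi-\nabla\phi|^2\,p_t .
$$

## 4 Methods and results

### 4.1 The cost of creating mass

Define

$$
\kappa=\sup_{W,f}\frac{\int_{\mathbb R^d}(Wf^2-|\nabla f|^2)}{\int_{\mathbb R^d}W^q\ \int_{\mathbb R^d}f^2},\qquad
c_*=\frac d{2\kappa},\qquad
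\ell_\Lambda=\Lambda^{q-\sigma}\log\Lambda .\tag{3}
$$

The supremum is over nonzero $f\in H^1(\mathbb R^d)$ and nonzero $W\in L^q(\mathbb R^d)$ with $0\le W\le1$. Thus $\kappa$ is the best exponential growth per unit of loss for a well of height at most one. Lemma A.2 shows that $0<\kappa<\infty$.

The following heuristic explains these definitions. A well of height $\Lambda$ and width $\Lambda^{-1/2}$ initially holds mass of order $\Lambda^{-d/2}$. Spending loss $L$ on an optimally shaped well multiplies that mass by $\exp(\kappa\Lambda^{\sigma-q}L)$. The mass reaches order one when $L\approx c_*\ell_\Lambda$, and changing it by a constant factor then costs only $o(\ell_\Lambda)$.

### 4.2 Stability under a large residual

For $k>0$, put

$$
F_k(\Lambda,L)=L^{1/q}+\Lambda^{-d/2}\big(\exp(k\Lambda^{\sigma-q}L)-1\big).
$$

**Theorem 4.1 (Worst-case error).** In the setting of Section 3, for each $\varepsilon\in(0,\kappa)$ there is $C=C(M,x_0,t_0,T,q,\varepsilon)$ such that the following hold for all $\Lambda\ge1$ and $0<L\le1$.

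1. Every $\psi\in\mathcal A_\Lambda$ with $\mathcal L(\psi)\le L$ satisfies $E_{\rm TV}(\psi)+E_{\rm sc}(\psi)\le CF_{\kappa+\varepsilon}(\Lambda,L)$.
2. Some $\psi\in\mathcal A_\Lambda$ with $\mathcal L(\psi)\le L$ satisfies $E_{\rm TV}(\psi)\ge C^{-1}\min\{1,F_{\kappa-\varepsilon}(\Lambda,L)\}$.

### 4.3 Quantization of the loss

A *restarted heat flow* is a family of probability densities $\pi=(\pi_t)$, viewed as an element of $L^1(Q)$, of the following form. It starts from $\pi_{t_0-}=p_{t_0}$ and follows the heat semigroup, except at finitely many times $\tau\in[t_0,T)$. At each such time it is replaced by a convex combination

$$
\pi_{\tau+}=\alpha_0\pi_{\tau-}+\sum_{y\in Y_\tau}\alpha_y\delta_y,\qquad \alpha_0\ge0,\quad\alpha_y>0,\tag{4}
$$

where $Y_\tau\subset M$ is finite and the coefficients may depend on $\tau$. Its *sources* form the set $\Sigma(\pi)=\{(\tau,y):y\in Y_\tau\}$. They are the atoms of the right limits, so they are determined by $\pi$. Define

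$$
J_w(\pi)=c_*\sum_{z\in\Sigma(\pi)}w(z).
$$

**Theorem 4.2 (Quantization).** In the setting of Section 3, let $1<\Lambda_n\to\infty$.

1. Suppose that $\psi_n\in\mathcal A_{\Lambda_n}$ and $c=\liminf_n\mathcal L_w(\psi_n)/\ell_{\Lambda_n}<\infty$. Then a subsequence of $\pi^{\psi_n}$ converges in $L^1(Q)$ to a restarted heat flow $\pi$ with $J_w(\pi)\le c$.
2. For every restarted heat flow $\pi$, there are $\psi_n\in\mathcal A_{\Lambda_n}$ such that $\pi^{\psi_n}\to\pi$ in $L^1(Q)$ and $\mathcal L_w(\psi_n)/\ell_{\Lambda_n}\to J_w(\pi)$.

In variational language, the least rescaled loss needed to produce a given normalized kernel $\Gamma$-converges to $J_w$, extended by $+\infty$ outside the restarted heat flows.

**Corollary 4.3 (All or nothing).** Fix $c>0$, and take suprema over $\psi\in\mathcal A_\Lambda$ with $\mathcal L_w(\psi)\le c\,\ell_\Lambda$. As $\Lambda\to\infty$,

$$
\big(\sup E_{\rm TV},\ \sup E_{\rm sc}\big)\longrightarrow
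\begin{cases}(0,0),&c<c_*\min_Qw,\\ (1,\infty),&c>c_*\min_Qw.\end{cases}
$$

Moreover, suppose that $\Lambda_n\to\infty$ and $L_n/\ell_{\Lambda_n}\to\infty$, which allows $L_n\to0$. Then every measurable family of probability densities on $M$ is an $L^1(Q)$ limit of kernels $\pi^{\psi_n}$ with $\psi_n\in\mathcal A_{\Lambda_n}$ and $\mathcal L_w(\psi_n)\le L_n$.

The proofs are in Appendix B, using the lemmas of Appendix A.

**Remark 4.4 (Initial error).** Suppose that a smooth $\psi$ has uniform initial error at most $\varepsilon_B$. By comparison in (2), it is within $\varepsilon_B$ of the surrogate with the same residual. Hence Theorem 4.2(1) also holds with initial errors tending uniformly to zero.

**Remark 4.5 (Networks).** The residual and both errors are continuous on $C^2(Q)$. Any architecture dense in $C^2(Q)$ therefore realizes our examples, up to arbitrarily small changes in the initial data, the residual and the errors. Tanh networks in ambient coordinates are one such architecture (Hornik, 1991).

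## 5 Worked examples

**The rotation group.** On $SO(3)$ with the squared loss and $w\equiv1$, one unit of loss is $c_*\Lambda^{-1/2}\log\Lambda$. Let $x_0$ be the identity. For any rotation $y$, the flow $\pi_t=p(t-t_0,\cdot,y)$ has one source, so it is reached with $1+o(1)$ units and exact initial data. Suppose that kernels at other base points are obtained by left translation. Then the limiting noised distributions are those of a dataset in which every sample has been multiplied on the right by $y$.

**Spheres.** On $S^d$ with $d\ge3$, a squared loss $L\to0$ guarantees vanishing errors for residuals as large as a sufficiently small multiple of
$$
\big(L^{-1}\log(1/L)\big)^{2/(d-2)} .
$$
The guarantee fails for a sufficiently large multiple. On $S^2$, our results cover $1\le q<2$, but not the critical case $q=2$.

**Choice of collocation points.** Among fixed continuous positive probability densities $w$ on $Q$, the uniform density uniquely maximizes the threshold $c_*\min_Qw$. Concentrating the weight on early times, or on regions where the kernel is large, lowers this worst-case threshold.

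## 6 Conclusion

On closed manifolds, and for $1\le q<1+d/2$, the hypothesis of a uniformly small residual can be weakened substantially when errors are measured in total variation and mean-square score. The residual may diverge, provided that the unweighted loss stays below $c\,\ell_\Lambda$ for some $c<c_*$. The constant cannot be increased. Each further unit of loss permits one more point source.

**Limitations.** The results concern the population loss and the worst case over smooth surrogates. They do not show that training finds the bad surrogates, or bound the network size needed to represent them. Constants other than $\kappa$ and $c_*$ depend on the manifold. Noncompact spaces such as $\mathrm{SPD}(n)$ are not covered.

**Future work.** A finer analysis could locate the transition in Corollary 4.3 within its $o(\ell_\Lambda)$ window. Also, (9) bounds the score error by $\log Z_T+C\mathcal L(\psi)^{1/q}$ for every $\Lambda$, which suggests monitoring the normalizing constant during training.

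## Appendix A. Mathematical Details

Constants may depend on $M,x_0,t_0,T,q$ and on fixed auxiliary choices, but never on $\Lambda$ or the potential. Define the mutually adjoint operators

$$
(Gf)_t=\int_{t_0}^tP_{t-s}f_s\,ds,\qquad (G^*f)_s=\int_s^TP_{t-s}f_t\,dt .
$$

For bounded measurable $W\ge0$ on $Q$, let $v_W$ solve $v_W=1+G(Wv_W)$. This is the solution of $\partial_tv=\Delta v+Wv$ with initial value $1$. It is given by a convergent Neumann series and is increasing in $W$. Iteration gives, for bounded $h\ge0$ and a constant $A$,

$$
h\le A+G(Wh)\ \text{ on }Q_b\quad\Longrightarrow\quad h\le Av_W\ \text{ on }Q_b .\tag{5}
$$

### A.1 Two estimates for bounded potentials

**Lemma A.1.** If $0\le W\le A$ on $Q$, then
$$
\max\{\|GW\|_\infty,\|G^*W\|_\infty\}\le C_0\Big(A^{\sigma-q}\int_QW^q\Big)^{1/\sigma}.
$$

*Proof.* Time lags at most $h$ contribute at most $Ah$. By (1), $\|P_s\|_{q\to\infty}\le Cs^{-d/(2q)}$. Since $q<\sigma$, Hölder's inequality in time bounds the contribution of larger lags by $Ch^{1-\sigma/q}\|W\|_{L^q(Q)}$. Choose $h=(\|W\|_{L^q(Q)}/A)^{q/\sigma}$. ∎

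**Lemma A.2.** We have $0<\kappa<\infty$. For every $\varepsilon>0$, every measurable $W:M\to[0,\Lambda]$ and every $f\in H^1(M)$,
$$
\int_M(Wf^2-|\nabla f|^2)\le\Big((\kappa+\varepsilon)\Lambda^{\sigma-q}\int_MW^q+C_\varepsilon\Big)\int_Mf^2 .
$$

*Proof.* Taking $W$ in (3) to be the indicator of a large ball shows that $\kappa>0$. For $\|f\|_2=1$, the Gagliardo–Nirenberg inequality on $\mathbb R^d$ gives $\int|f|^{2+4/d}\le C\int|\nabla f|^2$. The exponents $\sigma$ and $1+2/d$ are conjugate, so Young's inequality yields
$$
\int Wf^2\le C'\int W^\sigma+\int|\nabla f|^2 .
$$
Since $W^\sigma\le W^q$ for $0\le W\le1$, we get $\kappa<\infty$.

Rescaling (3) shows that on $\mathbb R^d$, for $0\le W\le\Lambda$,
$$
\int(Wf^2-|\nabla f|^2)\le\kappa\Lambda^{\sigma-q}\int W^q\int f^2 .
$$
Given $\beta>1$, cover $M$ by finitely many charts in which the volume density and the eigenvalues of the inverse metric lie in $[\beta^{-1},\beta]$. For $f$ supported in one chart, apply the Euclidean bound to $\beta^3W$:
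$$
\int_M(Wf^2-|\nabla f|^2)\le\beta^{-2}\int_{\mathbb R^d}(\beta^3Wf^2-|Df|^2)\le\beta^{3\sigma}\kappa\Lambda^{\sigma-q}\int_MW^q\int_Mf^2 .
$$
For general $f$, take smooth $\chi_i$ subordinate to the charts with $\sum\chi_i^2=1$. Sum the bounds for $\chi_if$, using
$$
\sum_i|\nabla(\chi_if)|^2=|\nabla f|^2+f^2\sum_i|\nabla\chi_i|^2 .
$$
Choosing $\beta^{3\sigma}\kappa\le\kappa+\varepsilon$ completes the proof. ∎

### A.2 The maximal amount of created mass

**Lemma A.3.** Let $\Lambda\ge1$, let $0\le W\le\Lambda$ on $Q$, and set $S=\Lambda^{\sigma-q}\int_QW^q$. For every $\varepsilon>0$,

$$
\|v_W\|_\infty\le C_\varepsilon e^{(\kappa+\varepsilon)S},\qquad
\int_QWv_W\le2\int_QW+C_\varepsilon\Lambda^{-d/2}Se^{(\kappa+\varepsilon)S}.\tag{6}
$$

*Proof.* Assume $S>0$. As $\varepsilon$ is arbitrary, it suffices to prove (6) with additional factors polynomial in $1+S$.

**Step 1: Splitting the potential.** Let
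$$
\theta=\min\big\{1,\ ((2C_0)^\sigma S)^{-1/(\sigma-q)}\big\},\qquad W_{\rm lo}=W\mathbf 1_{\{W\le\theta\Lambda\}},\qquad W_{\rm hi}=W-W_{\rm lo}.
$$
Lemma A.1 bounds both $GW_{\rm lo}$ and $G^*W_{\rm lo}$ by $1/2$. In particular, $v_{W_{\rm lo}}\le2$. Also,

$$
\int_QW_{\rm hi}\le(\theta\Lambda)^{1-q}\int_QW^q\le C\Lambda^{-d/2}S(1+S)^{(q-1)/(\sigma-q)} .\tag{7}
$$

**Step 2: The propagator.** Let $U(t,s)$ be the solution operator of $\partial_th=\Delta h+Wh$. The energy identity
$$
\tfrac12\tfrac{d}{dt}\|h_t\|_2^2=\int_M(Wh^2-|\nabla h|^2)
$$
and Lemma A.2 give $\|U(t,s)\|_{2\to2}\le C_\varepsilon e^{(\kappa+\varepsilon)S}$. We also have the kernel inequality $0\le U(t,s)\le e^{\Lambda(t-s)}P_{t-s}$. If $t-s\ge2/\Lambda$, use the kernel inequality on the first and last intervals of length $1/\Lambda$, and the $L^2$ bound in between. By (1), this gives
$$
\|U(t,s)\|_{1\to\infty}\le C_\varepsilon\Lambda^{d/2}e^{(\kappa+\varepsilon)S}.
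$$

**Step 3: The supremum bound.** Duhamel's formula reads
$$
(v_W-v_{W_{\rm lo}})_t=\int_{t_0}^tU(t,s)(W_{\rm hi}v_{W_{\rm lo}})_s\,ds .
$$
Lags below $2/\Lambda$ contribute at most $4e^2$. Larger lags contribute at most $C_\varepsilon\Lambda^{d/2}e^{(\kappa+\varepsilon)S}\int_QW_{\rm hi}$. Together with (7), this proves the first bound.

**Step 4: The mass bound.** Put $I=\int_QWv_W$. Substituting $v_W=1+G(Wv_W)$ in the low part gives
$$
I=\int_QW_{\rm hi}v_W+\int_QW_{\rm lo}+\int_Q(G^*W_{\rm lo})Wv_W\le\|v_W\|_\infty\int_QW_{\rm hi}+\int_QW+\frac I2 .
$$
The second bound follows from the first and (7). ∎

### A.3 Constructing a source

**Lemma A.4.** Fix $k\in(0,\kappa)$ and $y\in M$, and put $p_{\min}=\min_Qe^\phi$. There are $C_1,C_2,\Lambda_0$ with the following property. Let $\Lambda\ge\Lambda_0$ and $m>0$, let $u_s\ge p_{\min}$ be smooth data at a time $s$, and set
$$
N=\log(1+m\Lambda^{d/2})+C_1 .
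$$
Then there is a smooth $V:\mathbb R\times M\to[0,\Lambda]$, supported in $[s,s+C_2N/\Lambda]\times B(y,C_2\Lambda^{-1/2})$, such that the solution of $\partial_tu=\Delta u+Vu$ from $u_s$ satisfies
$$
\iint Vu=m,\qquad \Lambda^{\sigma-q}\iint V^q\le N/k .
$$

*Proof.* **Step 1: The profile.** Choose a pair $(W,f)$ whose quotient in (3) exceeds $k$. After replacing $f$ by $|f|$, truncating, mollifying and multiplying $f$ by a constant, we may assume $W,f\in C_c^\infty(\mathbb R^d;[0,1])$. Take a convex combination of $W$ with a small multiple of a cutoff equal to one on $\operatorname{supp}f$. This keeps the quotient above $k$ and ensures $W\ge c_1f$ for some $c_1>0$.

In normal coordinates $\xi$ at $y$, define $W_\Lambda=\Lambda W(\sqrt\Lambda\,\xi)$ and $f_\Lambda=f(\sqrt\Lambda\,\xi)$. Set
$$
H=\Delta+W_\Lambda,\qquad \lambda=\langle f_\Lambda,Hf_\Lambda\rangle/\|f_\Lambda\|_2^2 .
$$
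The rescaled metric converges to the Euclidean metric on the supports. Hence, for large $\Lambda$,
$$
c_2\Lambda\le\lambda\le\Lambda,\qquad k\Lambda^{\sigma-q}\int_MW_\Lambda^q\le\lambda .
$$
Positivity of $e^{tH}$ and Jensen's inequality for the spectral measure of $f_\Lambda$ give
$$
\langle W_\Lambda,e^{tH}1\rangle\ge c_1\Lambda\langle f_\Lambda,e^{tH}f_\Lambda\rangle\ge c_3\Lambda^{1-d/2}e^{\lambda t}.
$$

**Step 2: The duration.** Fix a smooth $\eta:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $D\ge0$, let
$$
V^D(t,x)=\eta(\Lambda(t-s))\,\eta(\Lambda(s+D-t))\,W_\Lambda(x).
$$
Let $u^D$ be the corresponding solution. The mass $m(D)=\iint V^Du^D$ is continuous in $D$, and $m(0)=0$. Since $V^D\ge0$, we have $u^D\ge p_{\min}$. For $D\ge2/\Lambda$, integrate the last bound of Step 1 over the interval $[s+1/\Lambda,s+D-1/\Lambda]$, on which $V^D=W_\Lambda$. Using $\lambda\le\Lambda$, we obtain
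$$
m(D)\ge c_3p_{\min}\Lambda^{-d/2}\big(e^{\lambda D-2}-1\big).
$$
By the intermediate value theorem, $m(D)=m$ for some $D$ with
$$
\lambda D\le2+\log\big(1+m\Lambda^{d/2}/(c_3p_{\min})\big)\le N,
$$
provided $C_1$ is large enough. For this $D$ we have $D\le N/(c_2\Lambda)$ and $\Lambda^{\sigma-q}\iint(V^D)^q\le\lambda D/k\le N/k$. ∎

### A.4 Localization

Set $r=d+3$. For a smooth $\chi:Q\to[0,1]$, write $[\chi]=|\partial_t\chi|+|\nabla\chi|+|\Delta\chi|$.

**Lemma A.5.** Let $u$ solve (2), and let $W=|V|\mathbf 1_{\operatorname{supp}\chi}$. For every $b\in(t_0,T]$,

$$
\chi u\le C\big(1+\|[\chi]u\|_{L^r(Q_b)}\big)v_W\qquad\text{on }Q_b.\tag{8}
$$

*Proof.* The product rule gives
$$
(\partial_t-\Delta)(\chi u)=V\chi u+u(\partial_t\chi+\Delta\chi)-2\operatorname{div}(u\nabla\chi).
$$
Apply Duhamel's formula, and move the divergence onto the heat kernel. The initial term is at most $\|p_{t_0}\|_\infty$. The conjugate exponent $r'=(d+3)/(d+2)$ is less than $(d+2)/(d+1)$. So (1) shows that $p(\cdot,x,\cdot)$ and $\nabla_yp(\cdot,x,\cdot)$ are bounded in $L^{r'}((0,T)\times M)$, uniformly in $x$. Hölder's inequality now gives
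$$
\chi u\le C\big(1+\|[\chi]u\|_{L^r(Q_b)}\big)+G(W\chi u)\qquad\text{on }Q_b .
$$
Conclude by (5). ∎

## Appendix B. Proofs

### B.1 Proof of Theorem 4.1

Write $S=\Lambda^{\sigma-q}L$.

**Step 1: Upper bound for the density.** Duhamel's formula gives $u=e^\phi+G(Vu)$, so $u\le Cv_{|V|}$ by (5). We have $\int_Q|V|\le CL^{1/q}$ and $Se^{(\kappa+\varepsilon/2)S}\le\frac2\varepsilon(e^{(\kappa+\varepsilon)S}-1)$. Lemma A.3, applied with $\varepsilon/2$, therefore gives
$$
m:=\int_Q|V|u\le CF_{\kappa+\varepsilon}(\Lambda,L).
$$
Now $\|u_t-p_t\|_1\le m$ and $\|\pi_t^\psi-u_t\|_1=|Z_t-1|\le m$. Hence $E_{\rm TV}\le m$.

**Step 2: Upper bound for the score.** The difference $g=\psi-\phi$ satisfies
$$
\partial_tg=\Delta g+2\nabla\phi\cdot\nabla g+|\nabla g|^2+V .
$$
Integration by parts gives $\frac d{dt}\int_Mp_tg=\int_Mp_t(|\nabla g|^2+V)$. Integrating in time and using Jensen's inequality,

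$$
E_{\rm sc}(\psi)=\int_Mp_T\log\frac{u_T}{p_T}-\int_QVp_t\le\log Z_T+C\mathcal L(\psi)^{1/q}.\tag{9}
$$

Since $\log Z_T\le m$, this proves part (1).

**Step 3: A smooth perturbation.** Fix a nonconstant $f\in C^\infty(M)$, and take $\psi=\phi+a(t-t_0)f$ with $0\le a\le1$. Its residual is bounded by $Ca$. Thus $a=a_0L^{1/q}$ is admissible for a small constant $a_0$. Also,
$$
\frac d{da}\int_Mf\pi^\psi_T=(T-t_0)\operatorname{Var}_{\pi_T^\psi}(f),
$$
which is bounded below by a positive constant on $[0,1]$. This example has $E_{\rm TV}\ge L^{1/q}/C$.

Put $k=\kappa-\varepsilon$, and let $S_0$ be a large constant. If $S\le S_0$, the second term of $F_k$ is at most $C\Lambda^{-d/2}S=C\Lambda^{1-q}L\le CL^{1/q}$. Part (2) follows in this case.

**Step 4: One source.** Suppose $S>S_0$. Then $\Lambda^{\sigma-q}>S_0$, so we may assume $\Lambda$ is as large as needed. Apply Lemma A.4 with $s=t_0$, $y=x_0$ and
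$$
m=\min\{1,\Lambda^{-d/2}(e^{kS-C_1}-1)\}\ge C^{-1}\min\{1,\Lambda^{-d/2}(e^{kS}-1)\}.
$$
Here $N\le kS$, so the loss is at most $L$. Since $m\le1$, the support of $V$ shrinks to $(t_0,x_0)$ as $\Lambda\to\infty$, uniformly in $m$.

By Duhamel's formula, $u_T=p_T+mh$, where $h$ is an average of the densities $p(T-s,\cdot,y)$ over $(s,y)\in\operatorname{supp}V$. Thus $h$ is uniformly close to $p_{T-t_0}$. This density differs from $p_T$, because $p(t,x_0,x_0)$ is strictly decreasing in $t$ by the spectral expansion. Since
$$
\pi_T^\psi-p_T=\frac m{1+m}(h-p_T),
$$
we get $E_{\rm TV}\ge m/C$. The better of the examples in Steps 3 and 4 proves part (2). ∎

### B.2 Proof of Theorem 4.2(1)

We drop the index $n$ from $\Lambda,V,u,Z$, and write $\pi^n=\pi^{\psi_n}$. All asymptotic notation refers to $n\to\infty$.

**Step 1: The concentration set.** Pass to a subsequence attaining the lower limit $c$. The measures $\mu_n=\ell_\Lambda^{-1}|V|^q\,dt\,dx$ have bounded mass, so we may assume that they converge weakly to a measure $\mu$ on $Q$. Then $\int w\,d\mu=c$. The set
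$$
\Sigma=\{z\in Q:\mu(\{z\})\ge c_*\}
$$
is finite, and $c_*\sum_{z\in\Sigma}w(z)\le c$. It suffices to find a limiting restarted heat flow whose sources lie in $\Sigma$.

For compact $K\subset Q$, write $v^K=v_W$ with $W=|V|\mathbf 1_K$. The parameter in Lemma A.3 is $S=\mu_n(K)\log\Lambda$, and $\limsup\mu_n(K)\le\mu(K)$. Therefore

$$
\|v^K\|_\infty\le\Lambda^{\kappa\mu(K)+o(1)},\qquad
\int_K|V|v^K\le C\ell_\Lambda^{1/q}+\Lambda^{\kappa\mu(K)-d/2+o(1)} .\tag{10}
$$

**Step 2: The mass cannot fall by a power of $\Lambda$.** Let $X$ be the diffusion generated by $\Delta$. For $t_0\le a\le b\le T$, the Feynman–Kac formula and Jensen's inequality give
$$
Z_b=\int_Mu_a(x)\,\mathbb E_x\exp\Big(\int_a^bV(s,X_{s-a})\,ds\Big)dx\ \ge\ Z_a\exp\big(-\|G^*|V|\|_\infty\big).
$$
By Lemma A.1, $\|G^*|V|\|_\infty\le C(\log\Lambda)^{1/\sigma}=o(\log\Lambda)$. Since $Z_{t_0}=1$, we conclude that

$$
1+\int_{Q_b}u\le\Lambda^{o(1)}Z_b .\tag{11}
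$$

**Step 3: A local supremum bound.** Fix a smooth $\chi:Q\to[0,1]$ with support $K$, and let $A=\sup_{Q_b}\chi^{2r}u$. We have $[\chi^{2r}]\le C\chi^{2r-2}$ and
$$
\int_{Q_b}(\chi^{2r-2}u)^r\le A^{r-1}\int_{Q_b}u .
$$
Applying (8) to $\chi^{2r}$ gives
$$
A\le C\|v^K\|_\infty\Big(1+A^{1-1/r}\Big(\int_{Q_b}u\Big)^{1/r}\Big).
$$
By Young's inequality, (10) and (11),
$$
A\le C\|v^K\|_\infty^r\Big(1+\int_{Q_b}u\Big)\le\Lambda^{r\kappa\mu(K)+o(1)}Z_b .
$$

Now let $\gamma>0$, and let $K'$ be a compact set containing no atom of $\mu$ of mass at least $\gamma$. For each point of $K'$ there is a cutoff equal to one near that point, whose support has $\mu$-measure below $\gamma$. A finite cover gives

$$
\sup_{K'\cap Q_b}u\le\Lambda^{r\kappa\gamma+o(1)}Z_b .\tag{12}
$$

**Step 4: The residual is negligible away from $\Sigma$.** Fix $z\in Q\setminus\Sigma$, and choose a compact neighborhood $B$ of $z$ in $Q$ with $\mu(B)<c_*$. Then $\kappa\mu(B)<d/2$. By (10), there is $\delta>0$ such that
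$$
\int_B|V|v^B\le\Lambda^{-2\delta}\qquad\text{for large }n.
$$
Put $\gamma=\delta/(r\kappa)$. Only finitely many atoms of $\mu$ have mass at least $\gamma$. Choose a cutoff $\chi$ equal to one near $z$, whose support lies in $B$ and contains none of these atoms except possibly $z$.

The support of $[\chi]$ excludes $z$, so (12) applies to it. Combining (8), (11) and (12), we get $\chi u\le\Lambda^{\delta+o(1)}Z_b\,v^B$ on $Q_b$. Hence
$$
\int_{Q_b}\chi|V|u\le\Lambda^{-\delta+o(1)}Z_b .
$$
Another finite cover shows that, for every compact $K\subset Q\setminus\Sigma$ and every $b\in(t_0,T]$,

$$
\int_{K\cap Q_b}|V|u=o(Z_b).\tag{13}
$$

**Step 5: Convergence between concentration times.** List $t_0$, $T$ and the times occurring in $\Sigma$ as $t_0=\tau_0<\dots<\tau_j=T$. If $\tau_i<a<b<\tau_{i+1}$, Duhamel's formula and (13) give $\|u_b-P_{b-a}u_a\|_1=o(Z_b)$. Consequently,

$$
Z_a/Z_b\to1,\qquad\|\pi_b^n-P_{b-a}\pi_a^n\|_1\to0 .\tag{14}
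$$

Extract a subsequence along which $\pi^n_a$ converges weakly as a measure for every rational $a\in(t_0,T)$. For $s>0$, the operator $P_s$ sends weakly convergent probability measures to uniformly convergent densities. So (14) shows that $\pi_b^n$ converges in $L^1(M)$ to a density $\pi_b$ for every $b\notin\{\tau_0,\dots,\tau_j\}$. By bounded convergence, $\pi^n\to\pi$ in $L^1(Q)$.

Within each open interval, $\pi_b=P_{b-a}\pi_a$. Let $\pi_{\tau_i+}$ be a weak limit point of $\pi_a$ as $a\downarrow\tau_i$. Then $\pi_b=P_{b-\tau_i}\pi_{\tau_i+}$ on $(\tau_i,\tau_{i+1})$. In particular, $\pi_{\tau_i+}$ is the full weak right limit, and the left limit $\pi_{\tau_{i+1}-}$ is a smooth positive density.

**Step 6: The form of a jump.** Fix $\tau=\tau_i<T$, and let $Y=\{y:(\tau,y)\in\Sigma\}$. Choose $b\in(\tau_i,\tau_{i+1})$. Choose $a\in(\tau_{i-1},\tau_i)$ if $i>0$. If $i=0$, put $a=t_0$ and $\pi_a=p_{t_0}$.

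Let $f$ be a smooth function that equals $\operatorname{dist}(\cdot,y)^2$ near each $y\in Y$ and is positive off $Y$. For small $\rho>0$, put $\zeta=(f-\rho)_+^3$. This is a nonzero $C^2$ function vanishing near $Y$, and
$$
\Delta\zeta=3(f-\rho)_+\big((f-\rho)\Delta f+2|\nabla f|^2\big).
$$
Since $\nabla f\ne0$ on $\{f=\rho\}$, this expression is nonnegative near that level set. Away from the level set, $\zeta$ is either locally zero or bounded below. Hence $\Delta\zeta\ge-C_\rho\zeta$ on $M$, and
$$
\frac d{dt}\int_M\zeta u\ge-C_\rho\int_M\zeta u-\int_M\zeta|V|u .
$$
The set $[a,b]\times\operatorname{supp}\zeta$ is disjoint from $\Sigma$. Integrating from $t$ to $b$ and using (13), we obtain

$$
\sup_{a\le t\le b}\int_M\zeta u_t\le C_\rho'Z_b\qquad\text{for large }n.\tag{15}
$$

Take $t=a$ in (15). Since $\int\zeta\pi_a^n\to\int\zeta\pi_a>0$, the ratio $Z_a/Z_b$ is bounded. Pass to a subsequence on which it converges to some $\alpha_0\ge0$.

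Let $\xi\in C_c^\infty(M\setminus Y)$, and choose $\rho$ so small that $\zeta>0$ on $\operatorname{supp}\xi$. Take $t\in(\tau,b]$ and $s\in[a,\tau)$, or $s=t_0$ if $i=0$. By (2), (13) and (15),
$$
\Big|\int_M\xi u_t-\int_M\xi u_s\Big|\le\int_s^t\!\!\int_M\big(|\Delta\xi|+|\xi V|\big)u\le C_\xi(t-s)Z_b+o(Z_b).
$$
Divide by $Z_b$ and let $n\to\infty$. By (14),
$$
\Big|\int_M\xi\pi_t-\alpha_0\int_M\xi\pi_s\Big|\le C_\xi(t-s).
$$
Letting $s,t\to\tau$ shows that $\pi_{\tau+}=\alpha_0\pi_{\tau-}$ on $M\setminus Y$. The remaining mass of the probability measure $\pi_{\tau+}$ lies on $Y$, so (4) holds with $Y_\tau\subset Y$. There are finitely many such times. Thus $\pi$ is a restarted heat flow with $\Sigma(\pi)\subset\Sigma$. ∎

### B.3 Proof of Theorem 4.2(2)

**Step 1: Flows with every $\alpha_0$ positive.** List the sources as $z_i=(\tau_i,y_i)$ in chronological order, allowing equal times. Then $\pi_t$ is the normalization of
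$$
\bar u_t=p_t+\sum_{i:\,\tau_i<t}m_i\,p(t-\tau_i,\cdot,y_i)
$$
for suitable $m_i>0$. Indeed, if the total mass just before a restart is $Z$, give the source at $y$ the mass $Z\alpha_y/\alpha_0$.

Fix $k<\kappa$. Apply Lemma A.4 successively at the points $y_i$ with masses $m_i$. Use disjoint time intervals, with the $i$-th contained in $[\tau_i,\tau_i+O(\Lambda^{-1}\log\Lambda)]$. The hypothesis $u\ge p_{\min}$ persists because all the potentials are nonnegative. For large $\Lambda$, their sum $V$ defines a surrogate $\psi\in\mathcal A_\Lambda$, and
$$
\limsup_{\Lambda\to\infty}\frac{\mathcal L_w(\psi)}{\ell_\Lambda}\le\frac d{2k}\sum_iw(z_i).
$$
The measure $Vu\,dt\,dx$ is a sum of nonnegative measures of masses $m_i$ whose supports shrink to $z_i$. By Duhamel's formula, $u_t\to\bar u_t$ uniformly on $M$ for every $t$ other than the $\tau_i$. Bounded convergence then gives $\pi^\psi\to\pi$ in $L^1(Q)$.

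**Step 2: The general case.** A restarted heat flow depends continuously in $L^1(Q)$ on the coefficients in (4). It is therefore a limit of flows with the same sources and every $\alpha_0>0$. A diagonal choice, with $k\uparrow\kappa$, gives $\pi^{\psi_n}\to\pi$ and $\limsup\mathcal L_w(\psi_n)/\ell_{\Lambda_n}\le J_w(\pi)$. Part (1) shows that the lower limit is at least $J_w(\pi)$. ∎

### B.4 Proof of Corollary 4.3

**Step 1: Below the threshold.** Put $c'=c/\min_Qw<c_*$, and choose $\varepsilon\in(0,\kappa)$ with $(\kappa+\varepsilon)c'<d/2$. Every admissible surrogate has $\mathcal L(\psi)\le c'\ell_\Lambda$. For large $\Lambda$, Theorem 4.1 bounds both errors by
$$
C\big(\ell_\Lambda^{1/q}+\Lambda^{(\kappa+\varepsilon)c'-d/2}\big)\to0 .
$$

**Step 2: Above the threshold.** Choose $z=(\tau,y)$ with $\tau<T$, and $k<\kappa$, such that $\frac d{2k}w(z)<c$. For each fixed $m>0$, the surrogate of Lemma A.4 with a source of mass $m$ at $z$ is admissible for large $\Lambda$. It satisfies $u_t\to p_t+m\,p(t-\tau,\cdot,y)$ uniformly on $M$ for each $t>\tau$. Hence
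$$
\liminf_{\Lambda\to\infty}\ \sup E_{\rm TV}\ge\frac m{2(1+m)}\|p(t-\tau,\cdot,y)-p_t\|_1 .
$$
The right side tends to $1$ as $t\downarrow\tau$ and $m\to\infty$. By the identity in (9), the score error of the same surrogate converges to
$$
\int_Mp_T\log\Big(1+m\,\frac{p(T-\tau,\cdot,y)}{p_T}\Big),
$$
which tends to infinity with $m$.

**Step 3: Unboundedly many units.** By Theorem 4.2(2) and a diagonal choice, it suffices to show that restarted heat flows are $L^1(Q)$-dense among measurable families of probability densities. Averaging such a family over a fine partition of time approximates it by a piecewise constant one. By strong continuity of $P_s$ on $L^1(M)$, we may refine the partition and replace each constant piece by the heat flow started from it, with arbitrarily small error. Finally, approximate each starting density weakly by finitely supported probability measures. Their heat flows converge uniformly at every positive time, and hence in space-time $L^1$. The resulting family is a restarted heat flow with $\alpha_0=0$ at every restart. ∎
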